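# The price of finite-rate feedback for stationary finite dimensional Gaussian channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known codes that achieve the feedback capacity of a colored Gaussian channel return a real number to the transmitter, without error, after every channel use. We find how much capacity is lost when the receiver can return only one of $K$ symbols. For every positive, non-flat rational noise spectrum and every fixed power, the loss lies between $\kappa/K^2$ and $(\sqrt3\pi/2)\kappa/K^2$, up to $o(K^{-2})$, where $\kappa$ is an explicit function of the optimal Youla parameter. This determines the feedback rate needed for a vanishing loss to within $0.73$ bit. The larger constant is exact when the Youla parameter is minimum phase apart from one delay, which covers all first-order noise. The smaller constant cannot be improved over the whole class of spectra. The converse allows arbitrary nonlinear processing at both terminals. We also show that if the feedback link is a white Gaussian channel for which the receiver may code, then the loss has the exact order of the feedback noise variance as that variance tends to zero.

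## I. Introduction

We study the additive Gaussian channel
$$Y_t=U_t+W_t,\qquad t=1,2,\dots \tag{1}$$
used with a feedback link of limited quality. Throughout, $z$ denotes one step of delay, $\int$ is the mean over the unit circle, and rates are in nats. A rational function with no pole on the circle acts on a process through its Fourier series. In this convention, the non-minimum phase (NMP) zeros of a filter are those inside the unit disc.

**Assumption 1.** $W=Hw$, where $w$ is white Gaussian noise of unit variance. The filter $H$ is real and rational of degree $k\ge1$, has no pole or zero in the closed unit disc, and satisfies $H(0)=1$.

Up to scaling, this covers every positive, non-flat autoregressive moving average (ARMA) spectrum.

A code of length $n$ and rate $R$ carries a message $M$ that is uniform on $\lceil e^{nR}\rceil$ values and is decoded from $Y^n$. It must satisfy $\frac1n\sum_t\mathbb EU_t^2\le P$, where $P>0$ is fixed. A rate is achievable if the error probability can be made to vanish. We treat two feedback links.

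* **Digital link.** The receiver returns a symbol $J_t(Y^t)\in\{1,\dots,K\}$, and the input is $U_t(M,J^{t-1})$. The capacity is denoted by $C_K$.
* **Gaussian link.** The receiver sends $X_t(Y^t)$ with average power at most one. The transmitter observes $X_t+N_t$, where $N$ is independent white Gaussian noise of variance $\sigma^2$, and $U_t$ depends on $M$ and the observations before time $t$. The capacity is denoted by $C^\sigma$.

With ideal feedback the capacity is [3], [8], [9]
$$C=C_{fb}(P)=\max_Q\Big\{\int\log|1+Q|\ :\ \int|QH|^2\le P\Big\}, \tag{2}$$
where $Q$ is stable and strictly causal. Li and Elia [1], [2] identified $Q$ with the Youla parameter of a stabilizing controller, showed how to compute it, and built codes from it. Their controller is unstable, and the loop is closed by an exact real-valued signal.

In this paper we show that the same $Q$ determines how good the feedback link has to be. As $K\to\infty$, we locate $C-C_K$ within a universal factor, and we find its exact asymptotics under a minimum phase condition. For first-order noise the result is
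$$C-C_K\ \sim\ \frac{\sqrt3\,\pi}{2}\cdot\frac{P\,C_{fb}'(P)\,(e^{2C}-1)}{K^2}.$$

The main work is the converse. Any part of the input that the receiver can predict is wasted power. We show that, among output sequences with the same feedback symbols, the predictable part of a nearly optimal code varies like $-Q$ applied to the output. Every good code therefore contains a fine quantizer for $QY$. Although the transmitter knows its own input, this side information does not shorten the description as $K\to\infty$.

### A. Related Work

The relevant literature comes from feedback communication and from quantized control.

On the communication side, ideal feedback is well understood. The linear scheme of Schalkwijk and Kailath [5] was followed by the block formula of Cover and Pombra [4] and the stationary formula of Kim [3]. Derpich and Østergaard [7] found a gap in the derivation of (2), which was closed by Fay and Sabag [8] and by Su, Xu and Han [9].

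Imperfect feedback has been studied mostly for white noise, where it cannot change the capacity. Quantized feedback is treated in [12], [13], rate-limited feedback in [14], and coded feedback over a Gaussian link in [15]. For colored noise, the closest work is that of Li and Elia [16], who gave numerically computable bounds when the output is returned uncoded through Gaussian noise. We know of no earlier result that gives even the order of $C-C_K$ or $C-C^\sigma$.

On the control side, Elia [6] connected feedback codes with stabilization. Kostina and Hassibi [17] bounded the cost of rate-limited control of a given linear plant. Here no plant is given, because the encoder is arbitrary, so the linear structure has to be derived. Our codes use classical predictive and noise-shaping quantization [18]. As in [12], they treat the quantization error as additional channel noise. The code for the Gaussian link is a lattice form of the anytime codes of Sahai and Mitter [19].

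## II. The Optimal Youla Parameter and the Price of Feedback

The first lemma is essentially known. The optimality conditions go back to [3], and the rationality argument appears in [9]; see also [10]. We include a proof because we need the multiplier in this exact form.

**Lemma 1.** Under Assumption 1, problem (2) has a unique solution $Q$, which is rational. Put $F=(1+Q)H$. There is $\lambda>0$ such that

a) $\omega:=1-\lambda/|F|^2$ is nonnegative on the circle and not identically zero;

b) $F-H-\lambda/\bar F$ has no Fourier coefficient of positive index;

c) $F$ has between $1$ and $k$ zeros in the disc;

d) $\int|F-H|^2=P$ and $C_{fb}'(P)=1/(2\lambda)$.

*Proof.* By [3, Theorem 3.2], which is not affected by the gap in [7], $2C_{fb}(P)$ is the supremum of $\int\log S$ over the following pairs $(F,S)$. The function $F\in\mathcal H_2$ has real coefficients, $F(0)=1$, $S\ge|F|^2$, and
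$$p(F,S):=\int\big(S-2\,\mathrm{Re}\,F\bar H+|H|^2\big)\le P.$$
This is a convex problem, so $C_{fb}$ is concave. Taking $F=H$ and $S=|H|^2+P$ shows that $C_{fb}$ is positive and unbounded. Let $1/\lambda>0$ be a supergradient of $2C_{fb}$ at $P$. Then $\mathcal L=\lambda\int\log S-p$ has supremum $2\lambda C-P$.

For given $F$, the best $S$ in $\mathcal L$ is $\max(\lambda,|F|^2)$. What remains is a concave, coercive and continuously differentiable functional of $F$, so it has a maximizer $F$. With $\omega=(1-\lambda/|F|^2)_+$, stationarity says that $\omega F-H$ has no coefficient of positive index.

Let $d$ be the denominator of $H$. Then $\psi=z^k\,\overline{d\omega F}$ lies in $\mathcal H_2$, and $\psi\ne0$ because $H$ is not constant. Hence $\omega>0$ almost everywhere, which gives a) and b).

The real function $|d|^2(|F|^2-\lambda)=z^{-k}dF\psi$ has no coefficient of index below $-k$. It is therefore a trigonometric polynomial of degree at most $k$, and the outer factor of $F$ is rational. The inner factor of $F$ divides that of the polynomial $dF\psi$, which by symmetry has at most $k$ zeros in the disc. So $F$ is rational.

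For any other pair $(\tilde F,\tilde S)$, put $x=\tilde S/|F|^2$. Property b) gives
$$\mathcal L(F,|F|^2)-\mathcal L(\tilde F,\tilde S)=\lambda\int(x-1-\log x)+\int\omega\big(\tilde S-|\tilde F|^2+|\tilde F-F|^2\big). \tag{3}$$
Along a maximizing sequence for power $P$, the left side tends to zero, so $\int|\log x|\to0$. Hence $\int\log|F|=C$, and the value of $\mathcal L$ gives $\int|F-H|^2=P$. Uniqueness also follows from (3). Since $C>0$, Jensen's formula shows that $F$ has a zero in the disc.

Finally, b) gives $\int(F-H)/F=P/\lambda$. The filter $(1+\eta)Q$ thus has power $(1+\eta)^2P$ and rate $C+\eta P/\lambda+O(\eta^2)$. Together with concavity, this gives $C'_{fb}(P)=1/(2\lambda)$. ∎

Write $F=BG$, where $B$ is a finite Blaschke product and $G$ is outer with $G(0)=e^C$. Write also $QH=F-H=\sum_{j\ge1}f_jz^j$. For $j\ge1$, b) gives $\langle F-H,z^jB\rangle=\lambda\langle 1/\bar G,z^j\rangle=0$. That is,
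$$\bar B\,(F-H)\ \text{ has no Fourier coefficient of positive index.} \tag{4}$$

Define
$$\kappa=C_{fb}'(P)\;e^{2C}\,\exp\int\log|Q|^2,\qquad \gamma_1=\frac{\sqrt3\,\pi}{2}. \tag{5}$$

**Theorem 1** (*main result*). Under Assumption 1, fix $P>0$ and let $K\to\infty$.

a) $\ \kappa-o(1)\le K^2(C-C_K)\le\gamma_1\kappa+o(1)$.

b) If $Q(z)/z$ has no zero in the open disc, then $K^2(C-C_K)\to\gamma_1\kappa$. This condition holds whenever $1+Q$ has a single NMP zero, and in particular when $k=1$. In the single-zero case, $\kappa=P\,C_{fb}'(P)(e^{2C}-1)$.

c) For every $\eta>0$ there is a filter $H$ satisfying Assumption 1 for which $\limsup K^2(C-C_K)\le(1+\eta)\kappa$.

Thus a loss $\delta\to0$ requires $\frac12\log_2(\kappa/\delta)-o(1)$ feedback bits per channel use. A further $\frac12\log_2\gamma_1+o(1)<0.73$ bit suffices.

**Theorem 2.** Under Assumption 1, for each $P>0$ there are $c_1,c_2>0$ such that $c_1\sigma^2\le C-C^\sigma\le c_2\sigma^2$ for all sufficiently small $\sigma$.

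The single-zero statement in Theorem 1b) can be checked at once. If $B$ has the single zero $a$, then $a$ is real, $|a|=e^{-C}$, and (4) forces $QH=f_1z/(1-az)$. So $Q/z$ has no zero in the disc, and
$$\exp\int\log|Q|^2=f_1^2=P(1-e^{-2C}).$$
The remaining claims are proved in Sections III and IV.

### A. Feasible Coding Schemes

We need a form of the code in [1], [6] that works for an arbitrary noise sequence. Let $\beta$ be the monic polynomial, of degree $r$, whose roots are the zeros of $B$. Identify $\mathbb R[z]/(\beta)$ with $\mathbb R^r$, and let $A$ be the matrix of multiplication by $z$. Then $A$ is stable and $|\det A|=e^{-C}$.

The messages are the points $\theta$ of the lattice $nA^n\mathbb Z^r$ in the unit ball, viewed as polynomials of degree less than $r$. There are $e^{nC-O(\log n)}$ of them. Signals within a block are indexed by $0,\dots,n-1$, and filters start from rest. Below, $\rho<1$ denotes a constant that bounds the decay of all stable filters involved.

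**Lemma 2.** Let $\hat Y$ be a sequence known to the receiver, and let $U^\circ$ solve
$$U^\circ=\theta+Q\hat W,\qquad \hat W:=\hat Y-U^\circ. \tag{6}$$
There is a constant $c>0$ such that $\theta$ can be decoded from $\hat Y$ whenever $\sum_{i<n}\rho^i|\hat W_{n-1-i}|<cn$.

*Proof.* Extend $\hat W$ by zero, and extend $\hat Y$ by the relation $\hat Y=\theta+(1+Q)\hat W$. Since $\beta$ divides $1+Q$, we have $\sum_{t\ge0}\hat Y_tA^t\mathbf 1=\theta$, where $\mathbf 1$ is the constant polynomial. Hence
$$\sum_{t<n}\hat Y_tA^t\mathbf 1=\theta-A^n\zeta,\qquad |\zeta|=O\Big(\sum_{i<n}\rho^i|\hat W_{n-1-i}|\Big).$$
The decoder multiplies the left side by $(nA^n)^{-1}$ and rounds to $\mathbb Z^r$. ∎

## III. Upper Bounds on Capacity

Suppose that the capacity with one of the two links exceeds $C-\delta$. In this section $\delta\to0$, and all constants depend only on $H$ and $P$.

### A. Alternative Characterization of the Loss

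By Fano's inequality, some code of length $n_0$ has $I(M;Y^{n_0})\ge n_0(C-\delta)$. Repeat it on consecutive blocks with independent messages, and shift the block boundaries by a uniform random phase $\tau$. All signals are then jointly stationary on $\mathbb Z$. From now on $M$ denotes the whole message sequence.

Let $\mathcal Y_t=\sigma(\tau,Y_s:s\le t)$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal Y_t]$. Since the messages are independent,
$$(n-2n_0)(C-\delta)\le I(M;Y_1^n\mid\mathcal Y_0)\le n\big[h(Y_t\mid\mathcal Y_{t-1})-h(w_t)\big].$$
Letting $n\to\infty$ gives
$$h(Y_t\mid\mathcal Y_{t-1})\ge h(w_t)+C-\delta. \tag{7}$$

Define
$$V=U-QW=Y-Fw,\qquad m_t=\mathbb E_{t-1}U_t,\qquad \nu=Y/G.$$
Let $S_V$ be the spectral measure of $V$. Let $D$ be the expected relative entropy of the law of $\nu_t$ given $\mathcal Y_{t-1}$ with respect to $\mathcal N(0,1)$.

**Lemma 3.** $\ D\le\delta$, $\ \int\omega\,dS_V\le2\lambda\delta$, and $\ \mathbb Em_t^2\le2\lambda\delta$.

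*Proof.* The difference $\nu_t-e^{-C}Y_t$ is $\mathcal Y_{t-1}$-measurable. Hence
$$D=C+h(w_t)-h(Y_t\mid\mathcal Y_{t-1})+\tfrac12(\mathbb E\nu_t^2-1).$$
Since $|B|=1$ and $Y/F=w+V/F$,
$$\mathbb E\nu_t^2=1+2\,\mathbb E[w_t(V/F)_t]+\mathbb E(V/F)_t^2.$$
The variable $V_t$ is independent of $w_t,w_{t+1},\dots$, so Lemma 1b) gives
$$2\lambda\,\mathbb E[w_t(V/F)_t]=2\,\mathbb E[V_t(QW)_t]=\mathbb EU_t^2-P-\mathbb EV_t^2.$$
Combining the three equations, we get
$$C+h(w_t)-h(Y_t\mid\mathcal Y_{t-1})=D+\frac1{2\lambda}\Big(P-\mathbb EU_t^2+\int\omega\,dS_V\Big). \tag{8}$$
With (7), this proves the first two claims.

Now subtract the predictable part of the input, as in [11]. The derivation of (8) applies to the input $U-m$ and the output $Y-m$, with the same filtration. The left side of (8) is unchanged, while the input power drops by $\mathbb Em_t^2$. This proves the third claim. ∎

**Lemma 4.** There is $c\in(0,1/4)$ such that, uniformly in $s\le t$,
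$$\mathbb EV_t^2=O(\delta^{2c}),\qquad \mathbb E\big|\mathbb E_t[U_{t+1}w_s]-f_{t+1-s}\big|=O(\delta^{2c}).$$

*Proof.* Let $\mu_t$ and $v_t$ be the mean and variance of $\nu_t$ given $\mathcal Y_{t-1}$. We have $2D\ge\mathbb E[\mu_t^2+v_t-1-\log v_t]$. Therefore $\mathbb E\mu_t^2\le2\delta$ and $\mathbb E|v_t-1|=O(\sqrt\delta)$.

The martingale differences $\nu^\circ=\nu-\mu$ are white, and $V=G\nu^\circ+G\mu-Fw$. Thus $S_V(I)=O(|I|+\delta)$ for every union of arcs $I$. The rational function $\omega$ has finitely many zeros, each of finite order. Outside arcs of small total length $b$, it is therefore at least a constant times $b^{a}$, for a fixed $a$. By Lemma 3, $\mathbb EV_t^2=O(b+\delta b^{-a})$. Choosing $b=\delta^{1/(a+1)}$ proves the first claim.

Next,
$$w=\bar B\nu-V/F,\qquad U=\bar B(F-H)\nu+(H/F)V.$$
Up to $L^2$ errors bounded by a power of $\delta$, we can thus replace $U_{t+1}$ by $\sum_i\alpha_i\nu_i^\circ$ and $w_s$ by $\sum_i\beta_i\nu^\circ_i$. Both coefficient sequences have bounded $\ell^1$ norm, and $\sum_i\alpha_i\beta_i=f_{t+1-s}$. By (4), $\alpha_i=0$ for $i\le t$. The conditional expectation of the product is therefore $\sum_{i>t}\alpha_i\beta_i\,\mathbb E_tv_i$, which is within $O(\sqrt\delta)$ of $f_{t+1-s}$ in $L^1$. ∎

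### B. Output Sequences with the Same Feedback

We now consider the digital link. Put $L=\log(1/\delta)$, and write $\delta^+$ for any quantity bounded by a fixed positive power of $\delta$. Fix a window length $1\le T\le\lceil L^3\rceil$ and condition on $\mathcal Y_0$.

Call a value $y$ of $(Y_1,\dots,Y_T)$ *regular* if, for all $1\le s\le t\le T$,
$$
\begin{aligned}
&\mathbb E_tV_{t+1}^2\le\delta^c,\qquad \big|\mathbb E_t[U_{t+1}w_s]-f_{t+1-s}\big|\le\delta^c,\\
&|y_t|\le L^{1/4},\qquad |\mathbb E_tw_s|\le L^{1/4},\\
&\mathbb E_tw_s^2\le L^8,\qquad \mathbb E_t(QW)_{t+1}^4\le L^8,\qquad m_{t+1}^2\le L^8\delta .
\end{aligned}
$$
The output is regular with probability $1-O(L^{-2})$. For the first and third lines, this follows from Markov's inequality, Lemmas 3 and 4, and a union bound. For the second line, note that $Y=Fw+V$ and that $\mathbb E_tw_s$ is sub-Gaussian by Jensen's inequality.

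**Lemma 5.** If $x_s=0$ for $s\le0$, then for $1\le s\le t\le T$,
$$|x_s|\le L^{O(1)}\max_{i\le t}|(Qx)_i|+O(\rho^{t-s})\max_{i\le t}|x_i|.$$

*Proof.* Write $Q=Q_1Q_2$, where the polynomial $Q_1$ collects the zeros in the open disc. The causal inverse of $Q_2$ has coefficients of at most polynomial growth. Hence $(Q_1x)_i$ is bounded by the first term on the right for $i\le t$.

Set $x$ to zero after time $t$, and apply the anticausal inverse of $Q_1$, whose coefficients decay geometrically. The boundedly many nonzero values $(Q_1x)_i$ with $i>t$ contribute the second term. ∎

The next lemma is the key step. Write $|x|_t^2=\sum_{s\le t}x_s^2$.

**Lemma 6.** Let $y$ and $y'$ be regular and produce the same symbols $J_1,\dots,J_T$. Put $x=y'-y$, and let $m,m'$ be the corresponding conditional means of the input. For small $\delta$ and $1\le t\le T$:

a) $|(Qx)_{t+1}|\le2\delta^{c/4}$;

b) if $|x|_t\le\delta^+$, then $\big|m'_{t+1}-m_{t+1}+(Qx)_{t+1}\big|\le\delta^+|x|_t$.

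*Proof.* Let $\pi$ and $\pi'$ be the posterior laws of $M$ at time $t$ under $y$ and $y'$. For each value of $M$, the inputs up to time $t+1$ are the same in the two cases. Consequently, as functions of $M$,
$$w'=w+\xi\quad\text{with }\xi=x/H,\qquad V'_{t+1}=V_{t+1}-(Qx)_{t+1}.$$
The likelihood of $M$ is proportional to $\exp(-\frac12\sum_{s=1}^tw_s^2)$. Hence
$$\ell:=\log\frac{d\pi'}{d\pi}=-\sum_{s=1}^tw_s\xi_s+\ell_0,$$
where $\ell_0$ does not depend on $M$. The sum of the two relative entropies between $\pi$ and $\pi'$ is
$$\mathbb E_{\pi'}\ell-\mathbb E_\pi\ell\le2L^{1/4}\sum_{s\le t}|\xi_s|+|\xi|_t^2. \tag{9}$$

a) We use induction on $t$, starting from $(Qx)_1=0$. The induction hypothesis and Lemma 5 give $\sum_{s\le t}|x_s|=O(L^{1/4})$, and the same bound holds for $\xi$. So (9) is $O(\sqrt L)$. By Jensen's inequality,
$$\int\sqrt{d\pi\,d\pi'}=\mathbb E_\pi e^{\ell/2}\ge e^{-O(\sqrt L)}.$$

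Suppose that $|(Qx)_{t+1}|>2\delta^{c/4}$. Then the sets of messages $\{|V_{t+1}|\le\delta^{c/4}\}$ and $\{|V'_{t+1}|\le\delta^{c/4}\}$ are disjoint. They have probability at least $1-\delta^{c/2}$ under $\pi$ and $\pi'$ respectively. By Cauchy–Schwarz, $\int\sqrt{d\pi\,d\pi'}\le2e^{-cL/4}$, which is a contradiction.

b) By (9) and regularity, both $|\ell_0|$ and the norm of $\ell$ in $L^2(\pi+\pi')$ are at most $L^{O(1)}|x|_t$. We use the identity $\pi'-\pi=\tanh(\ell/2)(\pi+\pi')$, which gives
$$m'_{t+1}-m_{t+1}=\int U_{t+1}\tanh(\ell/2)\,d(\pi+\pi').$$
We have $|\tanh(\ell/2)-\ell/2|\le\min(|\ell|,|\ell|^{3/2})$. Under each of the two measures, split $U=QW+V$. Apply Hölder's inequality with exponents $(4,4/3)$ to the first part and Cauchy–Schwarz to the second. Replacing $\tanh(\ell/2)$ by $\ell/2$ then causes an error of at most
$$L^{O(1)}\big(|x|_t^{3/2}+\delta^{c/2}|x|_t\big)\le\delta^+|x|_t.$$
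The constant $\ell_0$ contributes $\ell_0(m_{t+1}+m'_{t+1})/2$, which obeys the same bound. Under either measure, regularity shows that the mean of $U_{t+1}w_s$ is within $\delta^+$ of $f_{t+1-s}$. The main term is therefore
$$-\sum_{s\le t}f_{t+1-s}\,\xi_s=-(Qx)_{t+1}.\qquad∎$$

### C. Upper Bounds for the Digital Link

*Proof of the left inequality in Theorem 1a).* Take $T=\lceil L^3\rceil$ and $T'=\lceil L^{3/2}\rceil$. Let $y,y'$ be as in Lemma 6.

Lemmas 5 and 6a) give $|x|_t\le\delta^+$ for $t\le T-T'$. For such $t$, Lemmas 5 and 6b) and the bound on $m$ give
$$|x|_{t-T'}\le L^{O(1)}\sqrt\delta+\delta^+|x|_t.$$
After a bounded number of iterations, we reach a time $n=T-O(T')$ with
$$|x|_n\le L^{O(1)}\sqrt\delta,\qquad (Qx)_{t+1}=m_{t+1}-m'_{t+1}+o(\sqrt\delta)\quad(1\le t\le n). \tag{10}$$

Let $\mathsf Q$ be the matrix that maps $(x_t)_{t\le n}$ to $((Qx)_{t+1})_{t\le n}$. Put $\mathsf N=\mathsf Q^{\top}\mathsf Q+L^{-a}I$, where $a$ is a large constant.

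Since $Q$ is rational, $\mathsf Q^\top\mathsf Q$ is the Toeplitz matrix of $|Q|^2$ minus a positive semidefinite matrix of bounded rank. By Szegő's theorem, that Toeplitz matrix has determinant at least $\exp(n\int\log|Q|^2)$. Interlacing of eigenvalues gives
$$\log\det\mathsf N\ge n\int\log|Q|^2-O(\log L). \tag{11}$$

Let $\mathcal R$ be the event that the output is regular. Let $\Sigma$ be the average conditional covariance of $Y_1^n$ given $\mathcal Y_0$, $J_1^T$ and $\mathcal R$. Apply (10) to two conditionally independent samples. With Lemma 3, this yields
$$\operatorname{tr}(\mathsf N\Sigma)\le(1+o(1))\,2\lambda\delta\,n.$$
The Gaussian entropy bound, the arithmetic–geometric mean inequality and (11) now give
$$h(Y_1^n\mid\mathcal Y_0,J_1^T,\mathcal R)\le n\Big[\tfrac12\log(4\pi e\lambda\delta)-\int\log|Q|+o(1)\Big].$$

The bracket is $O(L)$, while $\Pr(\mathcal R^c)=O(L^{-2})$ and $n/T=1-O(L^{-3/2})$. The event $\mathcal R^c$ and the last $T-n$ outputs add at most $o(T)$ to the entropy, by the Gaussian bound and the bounded variance of $Y$. Revealing the indicator of $\mathcal R$ costs at most $\log2$. Hence
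$$\frac1T\,h(Y_1^T\mid\mathcal Y_0,J_1^T)\le\tfrac12\log(4\pi e\lambda\delta)-\int\log|Q|+o(1).$$

On the other hand, $I(Y_1^T;J_1^T\mid\mathcal Y_0)\le T\log K$. With (7), we obtain
$$\log K\ge C+\int\log|Q|-\tfrac12\log(2\lambda\delta)-o(1).$$
Thus $C_K>C-\delta$ implies $K^2\delta\ge\kappa-o(1)$. Taking $\delta=\kappa'/K^2$ for any $\kappa'<\kappa$ proves the claim. ∎

The error term is uniform in $K$, so the proof also shows that $C_K<C$ for every finite $K$.

*Proof of the converse in Theorem 1b).* Under the hypothesis, $f_1^2=\exp\int\log|Q|^2>0$ by Jensen's formula. Let $K\to\infty$ with $\delta$ a constant multiple of $K^{-2}$, and take $T=1$.

For regular $y,y'$ with the same symbol, Lemma 6a) gives $|y'-y|\le\delta^+$. Lemma 6b) then gives
$$|m_2'-m_2|\ge(|f_1|-o(1))\,|y'-y|.$$
Given $\mathcal Y_0$, let $\tilde p$ be the density of $Y_1$ multiplied by the indicator of the regular set. Let $\mathcal C$ be the set of centroids, under $\tilde p$, of the at most $K$ sets on which $J_1$ is constant. Comparing the variances of $m_2$ and $Y_1$ on each of these sets, we get
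$$2\lambda\delta\ge\mathbb Em_2^2\ge(f_1^2-o(1))\;\mathbb E\int_{\mathbb R}\operatorname{dist}(y,\mathcal C)^2\,\tilde p(y)\,dy. \tag{12}$$

Let $\phi$ be the $\mathcal N(0,e^{2C})$ density. By Lemma 3 and Pinsker's inequality, after a $\mathcal Y_0$-measurable translation, $\|\tilde p-\phi\|_1\to0$ in probability.

Fix finitely many disjoint bounded intervals $I_i$ and numbers $0<\phi_i<\inf_{I_i}\phi$. The sets $I_i'=I_i\cap\{\tilde p\ge\phi_i\}$ satisfy $|I_i'|\to|I_i|$ in probability. Suppose that $I_i$ contains $K_i$ points of $\mathcal C$. The part of $I_i$ within distance $u$ of $\mathcal C$ then has length at most $2(K_i+2)u$. Therefore the integral in (12) is at least
$$\sum_i\frac{\phi_i|I_i'|^3}{12(K_i+2)^2}\ \ge\ \frac{\big(\sum_i\phi_i^{1/3}|I_i'|\big)^3}{12\,(K+O(1))^2},$$
by Hölder's inequality.

Let $K\to\infty$, and then refine and extend the intervals. Since $\frac1{12}(\int_{\mathbb R}\phi^{1/3})^3=\gamma_1e^{2C}$, we obtain $K^2\delta\ge\gamma_1\kappa-o(1)$. ∎

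### D. Upper Bound for the Gaussian Link

Let $\Omega$ be a stable causal rational filter with $|\Omega|^2=\omega$, and put $S=\Omega QHw$. By Lemma 3, $(\Omega U)_t$ estimates $S_t$ with mean square error at most $2\lambda\delta$. Let $\alpha z^j$ be the first nonzero term of $\Omega QH$.

Condition on $\tau$, $M$ and both noises up to time $0$. The vector $(S_{j+1},\dots,S_{j+n})$ then has entropy $\frac n2\log(2\pi e\alpha^2)$. Its estimate is a function of at most $n+j$ outputs of the feedback link. Each of these adds at most $\frac12\log(1+\sigma^{-2})$ nats of information about $w$. Hence
$$(n+j)\log(1+\sigma^{-2})\ge n\log\frac{\alpha^2}{2\lambda\delta}.$$
Letting $n\to\infty$ gives $\delta\ge\alpha^2\sigma^2/(2\lambda(1+\sigma^2))$. This proves the left inequality of Theorem 2. ∎

## IV. Lower Bounds on Capacity

We use Zador's theorem for Gaussian sources [18], [20]. The least mean square error per coordinate of an $N$-point quantizer for $\mathcal N(0,I_d)$ is $(\gamma_d+o(1))N^{-2/d}$ as $N\to\infty$. Here $\gamma_1=\sqrt3\pi/2$ is the Panter–Dite constant, and $\gamma_d\to1$ as $d\to\infty$.

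### A. Codes for the Digital Link

Fix $\eta\in(0,1)$ and a real polynomial $\Phi$ with $\Phi(0)=1$. In this subsection, $L=\log K$ and $n=K^3$. The code is built in four steps.

1) *Quantizer construction.* Take an optimal $\lfloor(1-\eta)K\rfloor$-point codebook for $g\sim\mathcal N(0,e^{2C})$. Add a uniform grid in $[-L,L]$ to make $K-1$ points in all. Cut $[-L,L]$ into nearest-neighbor cells, which have diameter at most $\Delta=O(L/K)$.

   For $s\in[-L,L]$, let $s+\varepsilon(s)$ be the Lebesgue centroid of the cell containing $s$. Put $\varepsilon(s)=0$ elsewhere. The Gaussian density varies by a factor $1+o(1)$ on each cell, so
$$\mathbb E\,\varepsilon(g)^2\le(1+o(1))\frac{\gamma_1e^{2C}}{(1-\eta)^2K^2}. \tag{13}$$

2) *Prediction and noise shaping.* Let $\Pi=1-e^C/G$, which is strictly causal. The receiver computes
$$s_t=Y_t+((\Phi-1)\varepsilon)_t-(\Pi\hat Y)_t,\qquad \varepsilon_t=\varepsilon(s_t),\qquad \hat Y_t=s_t+\varepsilon_t+(\Pi\hat Y)_t,$$
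and returns the cell of $s_t$. Both terminals then know $\hat Y=Y+\Phi\varepsilon$.

3) *Encoding.* The transmitter sends $U=U^\circ$ from (6), so that $\hat W=W+\Phi\varepsilon$.

4) *Overload.* If $|s_t|>L$, the receiver returns the one remaining symbol. The transmitter is then silent for the rest of the block.

We analyze the loop with step 4 removed, so that $\hat Y$ is delivered even after an overload. This can only increase the energy, and it changes nothing before the first overload.

From $s+\varepsilon=e^C\hat Y/G$ and $\hat Y=\theta+(1+Q)\hat W$, we obtain
$$s_t=g_t+d_t,\qquad g=e^CBw.$$
The process $g$ is i.i.d. $\mathcal N(0,e^{2C})$. Both $g_t-w_t$ and $d_t$ depend only on $\theta$ and $w^{t-1}$, and
$$|d_t|=O(\Delta)+O(\rho^t)\Big(1+\sum_{i\ge1}\rho^i|W_{-i}|\Big). \tag{14}$$

*Power.* Up to a geometrically decaying transient, $U=U^*+Q\Phi\varepsilon$, where $U^*=QW$ is stationary.

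The function $\varepsilon(\cdot)$ is bounded by $\Delta$ and has integral zero on each cell. For $\chi\sim\mathcal N(0,1)$, it follows that the function
$$u\mapsto\mathbb E\big[\varepsilon(u+\chi)(a+b\chi)\big]$$
and its derivative are $O(\Delta^2(|a|+|b|))$. Likewise, the derivative of $u\mapsto\mathbb E\,\varepsilon(u+\chi)^2$ is $O(\Delta^2)$.

Condition on $w^{t-1}$ and use (14). For $i<t<j$, we get
$$
\begin{aligned}
\mathbb E[\varepsilon_i\varepsilon_t]&=O(\Delta^3),\\
\mathbb E\varepsilon_t^2&=\mathbb E\,\varepsilon(g_t)^2+O(\Delta^3+\Delta^2\rho^t),\\
\mathbb E[\varepsilon_tU_j^*]&=\mathbb E[\varepsilon(g_t)U_j^*]+O(\Delta^3+\Delta^2\rho^t).
\end{aligned}
$$
By (4), $U_j^*$ is independent of $g_t$, so $\mathbb E[\varepsilon(g_t)U^*_j]=0$. For every $\theta$, the average power is therefore at most $P+P_K$, where
$$P_K=\mathbb E\,\varepsilon(g)^2\int|Q\Phi|^2+o(K^{-2}). \tag{15}$$

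*Rate.* By (14) and Gaussian tail bounds, there is an event of probability at least $1-K^{-3}$ on which no overload occurs and the condition of Lemma 2 holds. This event depends only on the noise.

Now use the block repeatedly. By the ergodic theorem, the fraction of failed blocks is eventually below $2K^{-3}$. A Gilbert–Varshamov outer code of relative distance $5K^{-3}$ corrects these failures. The overall rate is $C-O(K^{-3}\log K)$.

*Power scale.* Fix $P_0<P$. The same construction at $P_0$ has power at most $P_0+o(1)$ and rate $C_{fb}(P_0)-o(1)$. Use it for a fraction $P_K/(P-P_0)+o(K^{-2})$ of the time. This restores the power constraint and gives
$$C-C_K\le P_K\,\frac{C_{fb}(P)-C_{fb}(P_0)}{P-P_0}+o(K^{-2}).$$
Let $K\to\infty$, and then let $P_0\uparrow P$ and $\eta\to0$. By Szegő's theorem, $\inf_\Phi\int|Q\Phi|^2=\exp\int\log|Q|^2$. With (13) and (15), this gives $\limsup K^2(C-C_K)\le\gamma_1\kappa$. Parts a) and b) of Theorem 1 are proved. ∎

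### B. Interleaved Noise

To prove Theorem 1c), take $H(z)=H_1(z^{2d})$, where $H_1$ has degree one. Let $F_1$ be the function of Lemma 1 for $H_1$. Then $F_1(z^{2d})$ satisfies Lemma 1a) and b) for $H$, with the same $\lambda$ and the same power. It is optimal by (3), so $H$ and $H_1$ have the same $C_{fb}$ and the same $\kappa$.

The channel consists of $2d$ independent interleaved copies of the channel $H_1$. Split them into two groups of $d$ consecutive slots, and run the scheme above on each copy. Quantize the $d$ values of $s$ in a group jointly, with $K^d-1$ cells in $[-L,L]^d$ built as in step 1. The index occupies $d$ feedback slots, so it arrives before the group's next turn.

The analysis of Section IV-A used only three properties of the quantizer: cells of diameter $O(L/K)$, zero integral of $\varepsilon$ on each cell, and (13). All three hold for the vector quantizer, with (13) read per coordinate and $\gamma_d$ in place of $\gamma_1$. Hence $\limsup K^2(C-C_K)\le\gamma_d\kappa$. Since $\gamma_d\to1$, the claim follows. ∎

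### C. Codes for the Gaussian Link

The transmitter can no longer learn $\hat Y$ at once, and the unstable controller amplifies its mistakes. We therefore quantize to a lattice in which old mistakes disappear faster than they grow.

Let $\Delta=\Lambda\sigma$, where $\Lambda$ is a large constant. Let $a_t$ and $a_{t,s}$, for $s<t$, be independent and uniform on $[0,1)$. The receiver chooses the integer $k_t$ for which
$$\hat Y_t=\Delta\Big(k_t+a_t+\sum_{s<t}a_{t,s}k_s\Big)$$
is closest to $Y_t$, and it sends $\hat Y_t$. Because of the dither $a_t$, the errors $\varepsilon_t=\hat Y_t-Y_t$ are uniform on $[-\Delta/2,\Delta/2]$ and independent of $w$, $N$ and $(a_{t,s})$.

At time $t$, the transmitter finds the admissible sequence $(\hat Y_s)_{s<t}$ closest to its observations. Its error $\eta^{(t)}$ is the point of the undithered lattice closest to $(N_s)_{s<t}$. It inserts this estimate into the solution of (6), which is the formal power series $U^\circ=(\theta+Q\hat Y)/(1+Q)$. The input is thus
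$$U_t=U_t^\circ+E_t,\qquad E_t=\sum_{j\ge1}q_j\,\eta^{(t)}_{t-j}.$$
Here $q_j$ are the Taylor coefficients of $Q/(1+Q)$, and $|q_j|\le b^j$ for some constant $b>1$.

Suppose that the first nonzero entry of $\eta^{(t)}$ is at time $t-j$. Then $|\eta^{(t)}|\le\varrho$, where $\varrho=2|(N_{t-j},\dots,N_{t-1})|$. We bound the probability of this event by counting lattice vectors, as in the Minkowski–Hlawka argument.

The first entry of such a vector is a nonzero integer multiple of $\Delta$. Each later entry is uniform modulo $\Delta$, independently of the earlier rows of $(a_{t,s})$. Given $N$, the expected number of such vectors of norm at most $\varrho$ is therefore at most
$$\frac{2\varrho}{\Delta}\cdot\frac{\operatorname{vol}_{j-1}(\varrho)}{\Delta^{j-1}}\le\Big(\frac{c'\varrho}{\Delta\sqrt j}\Big)^j,$$
where $\operatorname{vol}_{j-1}(\varrho)$ is the volume of a $(j-1)$-dimensional ball of radius $\varrho$. Taking Gaussian moments of $\varrho$ gives
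$$\mathbb EE_t^2\le\sigma^2\sum_{j\ge1}j\,(c''b^2/\Lambda)^j,$$
with absolute constants $c',c''$. For $\Lambda=2c''b^2$, this is $O(\sigma^2)$ uniformly in $t$.

We now have $\hat W=W+\varepsilon+E$ and $U=\theta+Q\hat W+E$. The pair $(\varepsilon,E)$ is independent of $W$, so the input power is $P+O(\sigma^2)+O(1/n)$. The power of $\hat Y$ is bounded. Scaling the feedback signal by a constant therefore meets its power constraint, at the cost of a constant factor in $\sigma$.

By Chebyshev's inequality and $|\varepsilon_t|\le\Delta$, the condition of Lemma 2 holds outside an event of probability $O(n^{-2})$ that does not depend on $\theta$. Add an outer code as before, with the lattice drawn afresh in each block. For a long outer code, the law of large numbers shows that most draws meet both power bounds, with arbitrarily small slack, and have small error probability. Fix one such draw.

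Finally, let $n\to\infty$, and keep the transmitter silent for a fraction $O(\sigma^2)$ of the time. This achieves the rate $C-O(\sigma^2)$ at power $P$ and completes the proof of Theorem 2. ∎

## V. Examples

We evaluate (5) for the two channels considered in [1], both with $P=10$.

**Example 1.** Let $H=1+0.1z$. By [3], $x=e^{-C}$ solves
$$Px^2=(1-x^2)(1-0.1x)^2.$$
So $x\approx0.2934$ and $C\approx1.7688$ bits. Differentiating the equation gives $PC_{fb}'(P)\approx0.4447$, and hence $\kappa\approx4.72$. Theorem 1b) applies, and $K^2(C-C_K)$ converges to about $12.8$ nats, or $18.5$ bits.

**Example 2.** Let $H=1+0.1z+0.5z^2$. In our convention, the rounded optimal filter reported in [1] is
$$QH\approx\frac{0.2203\,z\,(1+13.84z)}{1+0.1088z+0.2644z^2}.$$
From it we find $e^{2C}\approx14.3$, $\exp\int\log|Q|^2\approx9.29$ and $\lambda\approx12.3$, so $\kappa\approx5.4$. Here $Q/z$ has an NMP zero, and Theorem 1b) does not apply. By Theorem 1a), all limit points of $K^2(C-C_K)$ lie between about $5.4$ and $14.7$ nats.

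## VI. Conclusion

For positive, non-flat rational noise spectra, no finite feedback alphabet attains the feedback capacity. The loss has order $K^{-2}$, and the optimal Youla parameter gives its coefficient within the factor $\sqrt3\pi/2$. When that parameter is minimum phase apart from one delay, a Youla code with a predictive noise-shaping scalar quantizer attains the optimal coefficient among all codes. Over a Gaussian feedback link with coding at the receiver, the loss has order $\sigma^2$.

These results are asymptotic at fixed power, and we do not claim uniformity in $P$. We have not found the exact coefficient when $Q/z$ has NMP zeros, where Section IV-B shows that vector quantization can help. The exact coefficient for the Gaussian link also remains open.

## References

[1] C. Li and N. Elia, "Control approach to computing the feedback capacity for stationary finite dimensional Gaussian channels," arXiv:1511.09440, 2015.

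[2] C. Li and N. Elia, "Youla coding and computation of Gaussian feedback capacity," *IEEE Trans. Inf. Theory*, 2018.

[3] Y.-H. Kim, "Feedback capacity of stationary Gaussian channels," *IEEE Trans. Inf. Theory*, 2010.

[4] T. M. Cover and S. Pombra, "Gaussian feedback capacity," *IEEE Trans. Inf. Theory*, 1989.

[5] J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback—I," *IEEE Trans. Inf. Theory*, 1966.

[6] N. Elia, "When Bode meets Shannon: control-oriented feedback communication schemes," *IEEE Trans. Autom. Control*, 2004.

[7] M. S. Derpich and J. Østergaard, "Comments on 'Feedback capacity of stationary Gaussian channels'," *IEEE Trans. Inf. Theory*, 2024.

[8] D. Fay and O. Sabag, "Feedback capacity of stationary Gaussian channels: an optimal Schalkwijk–Kailath scheme," arXiv:2609.12069, 2026.

[9] J. Su, Y. Xu and G. Han, "Variational characterization of Gaussian feedback capacity: approximation and attainment," arXiv:2609.15977, 2026.

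[10] T. Liu and G. Han, "Feedback capacity of stationary Gaussian channels further examined," *IEEE Trans. Inf. Theory*, 2019.

[11] S. Yang, A. Kavčić and S. Tatikonda, "On the feedback capacity of power-constrained Gaussian noise channels with memory," *IEEE Trans. Inf. Theory*, 2007.

[12] N. C. Martins and T. Weissman, "Coding for additive white noise channels with feedback corrupted by quantization or bounded noise," *IEEE Trans. Inf. Theory*, 2008.

[13] C. Li, Y. Liang, H. V. Poor and S. Shamai, "Secrecy capacity of colored Gaussian noise channels with feedback," arXiv:1801.06702, 2018.

[14] R. Mirghaderi, A. Goldsmith and T. Weissman, "Achievable error exponents in the Gaussian channel with rate-limited feedback," arXiv:1007.1986, 2010.

[15] A. Ben-Yishai and O. Shayevitz, "Interactive schemes for the AWGN channel with noisy feedback," *IEEE Trans. Inf. Theory*, 2017.

[16] C. Li and N. Elia, "Bounds on the achievable rate of noisy feedback Gaussian channels under linear feedback coding scheme," arXiv:1108.2816, 2011; and "Upper bound on the capacity of Gaussian channels with noisy feedback," arXiv:1201.1588, 2012.

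[17] V. Kostina and B. Hassibi, "Rate-cost tradeoffs in control," *IEEE Trans. Autom. Control*, 2019.

[18] R. M. Gray and D. L. Neuhoff, "Quantization," *IEEE Trans. Inf. Theory*, 1998.

[19] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link—Part I: scalar systems," *IEEE Trans. Inf. Theory*, 2006.

[20] S. Graf and H. Luschgy, *Foundations of Quantization for Probability Distributions*, Springer, 2000.
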